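# The Exact Saliency Limit of Two-State IPMSM Flux Observers with Static Current-Based Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest flux observers for permanent magnet synchronous motors have two states. They integrate Faraday's law and add a static correction that depends only on the flux estimate and the current. We determine how much saliency this structure tolerates, for continuous corrections that are locally Lipschitz in the estimate. Global convergence is required along every persistently rotating motion with $\sup|(L_d-L_q)i|<\kappa\psi_m$, where $\kappa\le 1$ and no speed range is prescribed. Such an observer exists if and only if
$$\kappa\le \frac{2}{1+\sqrt{6\sqrt3-9}}=0.9174\ldots$$
For corrections that commute with rotations of the stator frame, the limit drops to $1/2$. The first limit is attained by an explicit observer, which is globally exponentially stable for every positive gain. Beyond it, every correction fails on some smooth periodic motion. A third state allows $\kappa=0.9647\ldots$, and each $\kappa<1$ is reached with finitely many states.

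## 1 Introduction

A sensorless drive must recover the rotor position from the stator voltage and current. For the surface-mount permanent magnet synchronous motor (SPMSM), two states are enough. The current confines the flux to a known circle, and Ortega, Praly, Astolfi, Lee and Nam [2] add to the flux integrator a static term that pulls the estimate towards it. Malaizé, Praly and Henwood [3] obtain global convergence by switching this term off inside the circle.

For the interior motor (IPMSM), the circle becomes a limaçon, which is convex only while $|L_0i|\le\psi_m/2$. Ortega, Yi, Vukosavic, Nam and Choi [1, Section 2] argue that the construction of [2] does not carry over. They work instead with a filtered regression, assuming $|L_0i|<\psi_m$, persistency of excitation (PE), slow filters and a small gain. Implemented as written, their observer has eight states. Further states remove the restriction on the gain in [5]. A locally convergent adaptive design is given in [6], observers based on polynomial lifting in [7], and a study of global observability in [8].

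The closest earlier design is the globally convergent observer of Malaizé and Praly [4] for salient machines. As we recall it, it extends [3] by using the convexity of the limaçon. We have not rechecked its exact hypotheses, and we claim no novelty for the existence of a two-state observer in the convex range.

This paper determines when the passage from a static correction to a dynamic one, made in [1], is unavoidable. Throughout, *static* means that the correction is a function of the flux estimate and the current only. Convergence is required for all persistently rotating motions with $\sup|L_0i|<\kappa\psi_m$. The results are as follows.

- Convexity is not the limit. A static observer exists exactly when $\kappa\le0.9174\ldots$
- Convexity is the limit for corrections that treat all stator directions alike, as those of [2,3] do. To pass $\kappa=1/2$, a static observer must break the rotational symmetry of the motor.
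- The remaining obstruction is a lack of memory, since observers with more states work beyond the limit.

Two classical ideas are used. The construction exploits the fact that, in the maximum norm, nonconvex sets can be nonexpansive retracts, as in the theory of hyperconvex spaces [10]. The impossibility proof is a degree argument in the tradition of Brockett's condition [11].

Section 2 formulates the problem and Section 3 describes the chords of the limaçon. Section 4 contains the observer and the matching impossibility result. Section 5 relates them to the assumptions of [1], and Section 6 lists open questions.

| Nomenclature | |
|---|---|
| $v,\ i,\ \lambda\in\mathbb C$ | Stator voltage, current and flux in the stationary frame |
| $\theta\in\mathbb R$ | Unwrapped electrical angle |
| $R,\ \psi_m$ | Stator resistance and magnet flux |
| $L_d,\ L_q,\ L_0$ | Inductances, with $L_0:=L_d-L_q\ne0$ |
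| $\langle a,b\rangle$ | Scalar product $\operatorname{Re}(\bar ab)$ |
| $j,\ [s]_+$ | Imaginary unit, and $\max\{s,0\}$ |
| $\tilde{(\cdot)}$ | Estimate minus true value |

## 2 Motor Model and Static Observers

The model of [1] is
$$\dot\lambda=v-Ri,\qquad \lambda=L_qi+\big(\psi_m+L_0\langle i,e^{j\theta}\rangle\big)e^{j\theta}.\tag{1}$$
We normalize the current and the active flux [9] as
$$u:=\frac{L_0i}{\psi_m},\qquad x:=\frac{\lambda-L_qi}{\psi_m}.$$
Then $x=X(\theta,u)$, where
$$X(\theta,u):=\big(1+\langle u,e^{j\theta}\rangle\big)e^{j\theta}=e^{j\theta}+\tfrac12\big(u+\bar ue^{2j\theta}\big).\tag{2}$$
For $|u|<1$, the *flux locus* $\Gamma(u):=X(\mathbb R,u)$ is a Jordan curve, star-shaped about the origin. It satisfies $\Gamma(e^{j\phi}u)=e^{j\phi}\Gamma(u)$. "Inside" a Jordan curve always means in the bounded component of its complement.

A *motion* is a $C^1$ pair $(\theta,u)$ on $[0,\infty)$, with the voltage determined by (1). As in [1], no mechanical model is imposed. Fix $\kappa\in(0,1]$.

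**Assumption 1.** $\sup_t|u(t)|<\kappa$.

**Assumption 2 (persistent rotation).** The signals $\dot\theta$ and $\dot u$ are bounded, and there is $T>0$ such that $\theta([t,t+T])$ has length at least $3\pi$ for all $t\ge0$.

The motions satisfying both assumptions form the class $\mathcal M_\kappa$. The bounds and $T$ may vary from one motion to another. Stops and reversals are allowed.

A *static observer* is a system
$$\dot{\hat\lambda}=v-Ri+\gamma\psi_m\,g(\hat x,u),\qquad \hat x=\frac{\hat\lambda-L_qi}{\psi_m},\tag{3}$$
with gain $\gamma>0$. The correction $g$ is continuous, and locally Lipschitz in $\hat x$, locally uniformly in $u$. The error obeys
$$\dot{\tilde x}=\gamma\,g\big(X(\theta,u)+\tilde x,\,u\big).\tag{4}$$
The observer *converges* on a motion if every solution of (4) exists on $[0,\infty)$ and tends to zero. It is *isotropic* if $g(e^{j\phi}\hat x,e^{j\phi}u)=e^{j\phi}g(\hat x,u)$ for all $\phi$.

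## 3 The Chords of the Flux Locus

For $|u|>1/2$ the locus has a dimple. Its opening is measured by the angle $\chi(k)\in[0,\pi/2)$, defined by $\chi(k)=0$ for $k\le1/2$ and
$$\tan^2\chi(k)=\frac{(2k-1)^3}{(1+k)^3(1-k)},\qquad \tfrac12<k<1.\tag{5}$$
On $[1/2,1)$ this function increases strictly and continuously from $0$ towards $\pi/2$.

**Lemma 1.** Let $0\le k<1$ and $\chi=\chi(k)$.

**G1.** There is a Lipschitz function $\beta(\theta,u)$ on $\mathbb R\times\{|u|\le k\}$, with $|\beta-\theta|<\pi/2$, such that every nonzero chord $X(\vartheta,u)-X(\theta,u)$ makes an angle of at least $\pi/2-\chi$ with $e^{j\beta}$.

**G2.** Let $k>1/2$, and let $\Delta:=\Gamma(-k)-(1-k)$ be the locus with its dimple moved to the origin. There is $\ell>0$ such that both of the following sets lie inside $\Delta$:
$$\{\ell e^{j\phi}:\ \tfrac\pi2-\chi<\phi<\tfrac{3\pi}2+\chi\},\qquad \{z:\ 0<|z|<\ell,\ \operatorname{Re}z\le0\}.$$

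**Proof.** For $0\le\rho<1$, consider the odd function
$$\Theta_\rho(s):=s+\operatorname{Arg}(1-\rho e^{2js}),\qquad \Theta_\rho'(s)=\frac{1-4\rho\cos2s+3\rho^2}{|1-\rho e^{2js}|^2}.$$
It satisfies $\Theta_\rho(s+\pi)=\Theta_\rho(s)+\pi$. If $\rho\le1/3$, it is nondecreasing. If $\rho>1/3$, its derivative is negative exactly for $|s|<s_0$ modulo $\pi$, where $s_0\in(0,\pi/4)$ is given by
$$\cos2s_0=\frac{1+3\rho^2}{4\rho},\qquad\text{that is,}\qquad \tan^2s_0=\frac{(3\rho-1)(1-\rho)}{(3\rho+1)(1+\rho)}.$$
The triple-angle formulas give
$$e^{js_0}-\rho e^{3js_0}=\tfrac12(3\rho+1)(1-\rho)\cos s_0-\tfrac j2(3\rho-1)(1+\rho)\sin s_0 .$$
Hence $\Theta_\rho(s_0)\in(-\pi/2,0)$ and
$$\tan^2\Theta_\rho(s_0)=\Big(\frac{3\rho-1}{3\rho+1}\Big)^3\frac{1+\rho}{1-\rho}.\tag{6}$$
The right side increases with $\rho$, and it equals (5) at $\rho_k:=k/(2-k)$. So, for $\rho\le\rho_k$, the total decrease of $\Theta_\rho$ over an interval of length $\pi$ is at most $2\chi$, and its total increase is at most $\pi+2\chi$. Its oscillation over such an interval is therefore at most $\pi+2\chi$.

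*Proof of G1.* Put $\zeta=\bar ue^{j\theta}$. By (2), for $\delta\in[0,\pi]$,
$$X(\theta+2\delta,u)-X(\theta,u)=2j\sin\delta\;e^{j(\theta+\delta)}\Big(1+\tfrac\zeta2(1+e^{2j\delta})\Big).\tag{7}$$
When nonzero, this chord has argument $\theta+\pi/2+A(\delta)$, where
$$A(\delta):=\delta+\operatorname{Arg}\Big(1+\tfrac\zeta2(1+e^{2j\delta})\Big).$$
Write $\zeta/(2+\zeta)=-\rho e^{2js_1}$, so that $\rho\le\rho_k$. Factoring out $1+\zeta/2$ shows that $A(\delta)-\Theta_\rho(\delta+s_1)$ is constant. Thus $\max A-\min A\le\pi+2\chi$. Define
$$\beta:=\theta-\tfrac\pi2+\tfrac12(\max A+\min A).$$
Every chord has argument within $\pi/2+\chi$ of $\beta+\pi$, which is the angle bound. The inequality $|A(\delta)-\delta|<\pi/2$ gives $|\beta-\theta|<\pi/2$. Finally, $A$ is Lipschitz in $\zeta$ on $|\zeta|\le k$, uniformly in $\delta$, so $\beta$ is Lipschitz.

*Proof of G2.* Set $\theta=0$, $u=-k$ and $\rho=\rho_k>1/3$. Then (7) parametrizes $\Delta$ as
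$$\Delta(\delta)=j(2-k)\sin\delta\;e^{j\delta}(1-\rho e^{2j\delta}),\qquad \Delta(\pi-\delta)=\overline{\Delta(\delta)}.$$
The argument of $\Delta(\delta)$ is $\pi/2+\Theta_\rho(\delta)$. Its modulus is
$$(2-k)\sin\delta\,\sqrt{(1-\rho)^2+4\rho\sin^2\delta},$$
which increases strictly from $0$ to $2$ on $[0,\pi/2]$. Put $\ell=|\Delta(s_0)|<2$.

The curve meets the circle $|z|=\ell$ only at $\ell e^{\pm j(\pi/2-\chi)}$. Its points with $0<|z|<\ell$ have positive real part, because $-\chi<\Theta_\rho<0$ on $(0,s_0)$. So both sets in G2 miss $\Delta$. Each is connected and meets the real segment $(-2,0)$, which lies inside $\Delta$ by star-shapedness. ∎

By G1, each point of the locus is the apex of an open cone, of aperture $\pi-2\chi$, that contains no point of the locus. Rotation turns this cone through all directions.

**Lemma 2.** Consider a motion in $\mathcal M_1$, take $k=\sup|u|$ in G1, and let $\epsilon>0$. There is $\tau>0$ with the following property. For every unit vector $\nu$ and every $t\ge0$, the angle between $e^{j\beta}$ and $\nu$ is at most $\epsilon$ on a subinterval of $[t,t+T]$ of length $\tau$.

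**Proof.** Since $|\beta-\theta|<\pi/2$, the values of $\beta$ on $[t,t+T]$ cover an interval of length $2\pi$. So $e^{j\beta}=\nu$ at some instant. Along the motion, $\beta$ has a Lipschitz constant $B>0$, and $\tau=\min\{T/2,\epsilon/B\}$ works. ∎

## 4 Main Results

### 4.1 An observer that does not need convexity

Fix $n\ge2$ and the stator axes $\nu_m=e^{j\pi(m-1)/n}$, $m=1,\dots,n$. The real state $\xi_m$ estimates $\langle\nu_m,\lambda\rangle$. For a trial angle $\vartheta$, define the residuals
$$r_m(\vartheta):=\frac{\xi_m-L_q\langle\nu_m,i\rangle}{\psi_m}-\langle\nu_m,X(\vartheta,u)\rangle .$$
The observer is
$$\begin{aligned}
\dot\xi_m&=\langle\nu_m,v-Ri\rangle-\gamma\psi_m\big([d_m^+]_+-[d_m^-]_+\big),\\
d_m^\pm&=\min_{\vartheta\in[0,2\pi]}\Big\{\pm r_m(\vartheta)+\max_{l\ne m}|r_l(\vartheta)|\Big\},\\
\hat\lambda&=\frac2n\sum_{m}\xi_m\nu_m,\qquad\hat\theta=\arg(\hat\lambda-L_qi).
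\end{aligned}\tag{8}$$
A state is corrected only when its residual dominates all the others at every trial angle. For $n=2$ we have $\hat\lambda=\xi_1+j\xi_2$, and (8) is a static observer (3). For $n=3$ the axes are, up to sign, those of the three phases.

Define $\kappa_n\in(1/2,1)$ by
$$\pi-2\chi(\kappa_n)=\frac\pi n .\tag{9}$$
For $n=2$, equating (6) to one and putting $b=1/\rho=2/\kappa_2-1$ gives $b^4+18b^2-27=0$. Hence
$$\kappa_2=\frac{2}{1+\sqrt{6\sqrt3-9}}=0.9174\ldots$$
From (5) we also get $\kappa_3=0.9647\ldots$ and $1-\kappa_n\sim\pi^2/(32n^2)$.

**Proposition 1.** Consider (8), with any $\gamma>0$, along a motion in $\mathcal M_{\kappa_n}$. Let
$$f_m:=\frac{\xi_m-\langle\nu_m,\lambda\rangle}{\psi_m},\qquad V:=\max_m|f_m|.$$
Then $V$ is nonincreasing, and $V(t+T)\le\sigma V(t)$ for some $\sigma<1$ independent of $t$ and of the initial estimate. In particular, the error is globally exponentially stable (GES), and both $\tilde\lambda$ and $\tilde\theta$ (modulo $2\pi$) tend to zero exponentially.

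**Proof.** The right side of (8) is globally Lipschitz in $\xi$, so solutions are unique and complete. The errors satisfy
$$\dot f_m=-\gamma[d_m^+]_++\gamma[d_m^-]_+ .$$

*Step 1: monotonicity.* Since $r_m(\theta)=f_m$, the choice $\vartheta=\theta$ in (8) gives
$$[d_m^-]_+\le V-f_m,\qquad[d_m^+]_+\le V+f_m.\tag{10}$$
Thus $\dot f_m\le0$ when $f_m=V$, and $\dot f_m\ge0$ when $f_m=-V$. The right derivative of $V$ is nonpositive, so $V$ is nonincreasing.

*Step 2: a lower bound on the correction.* Let $k=\sup|u|<\kappa_n$. By (9) we can choose $\phi_1$ with
$$\frac{\pi}{2n}<\phi_1<\frac\pi2-\chi(k).$$
Fix $t$ and $m$. By Lemmas 1 and 2, there is an interval $I\subset[t,t+T]$ on which every nonzero chord $y=X(\vartheta,u)-X(\theta,u)$ makes an angle $\phi\ge\phi_1$ with $\nu_m$. Its length $\tau$ does not depend on $t$ or $m$. We claim that, on $I$,
$$\langle\nu_m,y\rangle\le c\max_{l\ne m}|\langle\nu_l,y\rangle|,\qquad \frac1c:=\cos\frac\pi n+\tan\phi_1\sin\frac\pi n>1.\tag{11}$$
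This is clear if $y=0$ or $\phi\ge\pi/2$. Otherwise, take the vector $\pm\nu_l$ at angle $\pi/n$ from $\nu_m$ on the same side as $y$. Then
$$\frac{|\langle\nu_l,y\rangle|}{\langle\nu_m,y\rangle}\ge\frac{\cos(\phi-\pi/n)}{\cos\phi}=\cos\frac\pi n+\tan\phi\,\sin\frac\pi n .$$
The last expression increases with $\phi$ and equals one at $\phi=\pi/(2n)$. This proves (11).

Now $r_l(\vartheta)=f_l-\langle\nu_l,y\rangle$ and $0<c<1$. Therefore, on $I$ and for all $\vartheta$,
$$r_m+\max_{l\ne m}|r_l|\ \ge\ f_m-\langle\nu_m,y\rangle+c\Big(\max_{l\ne m}|\langle\nu_l,y\rangle|-V\Big)\ \ge\ f_m-cV .$$
That is, $d_m^+\ge f_m-cV$ on $I$.

*Step 3: contraction.* Put $M=V(t)$ and $q=M-f_m$, which is nonnegative on $[t,t+T]$. By (10) and Step 2,
$$\dot q\ \ge\ \gamma\mathbf 1_I\big((1-c)M-q\big)-\gamma q\ \ge\ \gamma(1-c)M\,\mathbf 1_I-2\gamma q .$$
Integration gives $f_m(t+T)\le\sigma M$, with
$$\sigma=1-\gamma(1-c)\tau e^{-2\gamma T}.$$
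The same argument, with $-\nu_m$ and $d_m^-$, bounds $-f_m$.

Finally, $\frac2n\sum_m\langle\nu_m,\lambda\rangle\nu_m=\lambda$, so $|\tilde\lambda|\le2\psi_mV$. The claim on $\tilde\theta$ follows because $x$ has argument $\theta$ and $|x|\ge1-k$. ∎

### 4.2 Failure of all static corrections

The counterexamples are periodic. Let $w>0$ and $U$ be smooth $2\pi$-periodic functions with $\int_0^{2\pi}w=1$ and $|U|<\kappa$. The *cycle* $(w,U)$ is the motion
$$\dot\theta=1/w(\theta),\qquad\theta(0)=0,\qquad u=U(\theta).$$
It makes one forward turn per unit of time and belongs to $\mathcal M_\kappa$.

A *simplex of cycles* consists of the cycles that share one $U$ and whose $w$ lies in the convex hull of finitely many given functions. Its members have uniformly bounded voltages, and their speeds lie in a common compact subinterval of $(0,\infty)$.

We say that $g$ *fails at low gain* if there are a simplex of cycles and $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, the observer (3) does not converge on some member of the simplex.

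In that case no gain at all gives convergence on the whole of $\mathcal M_\kappa$. Indeed, by (4), if the gain $\gamma_0$ fails on $(\theta,u)(t)$, then the gain $\gamma$ fails on $(\theta,u)(\gamma t/\gamma_0)$.

Besides the basic properties of the Brouwer degree, we use the following special case of the mod $p$ theorem [12,13].

> Let $P:\mathbb R^2\to\mathbb R^2$ be continuous and let $p$ be prime. If the origin is the only fixed point of $P^p$, then the fixed point indices of $P$ and $P^p$ at the origin are congruent modulo $p$.

The next lemma says that the errors which some operating point pushes in a fixed direction must not surround the origin.

**Lemma 3.** Let $\Omega\subset\mathbb C$ be a bounded open set containing $0$, and let $a\in\mathbb C$. Suppose that for each $z\in\partial\Omega$ there is a pair $(\vartheta,u)$, with $|u|<\kappa$, such that
$$\big\langle a,\ g(X(\vartheta,u)+z,u)\big\rangle>0.\tag{12}$$
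Then $g$ fails at low gain.

**Proof.** By compactness, finitely many pairs $(\vartheta_l,u_l)$ suffice for (12) on all of $\partial\Omega$. This remains true after a small perturbation, so we may take the $\vartheta_l$ distinct modulo $2\pi$. Choose $U$ with $|U|<\kappa$ and $U(\vartheta_l)=u_l$. Choose each $w_l$ so concentrated near $\vartheta_l$ that the functions
$$b_l(z):=\int_0^{2\pi}w_l(\theta)\,\big\langle a,\ g\big(X(\theta,U(\theta))+z,U(\theta)\big)\big\rangle\,d\theta$$
satisfy $\max_lb_l>0$ on $\partial\Omega$.

For a probability vector $\mu$, let $P_\mu$ be the period map of (4) along the cycle $(\sum_l\mu_lw_l,U)$. It is obtained by solving
$$\frac{dz}{d\theta}=\gamma\sum_l\mu_lw_l(\theta)\,g\big(X(\theta,U(\theta))+z,U(\theta)\big)$$
over $[0,2\pi]$. Uniformly in $\mu$ and $z\in\partial\Omega$,
$$\langle a,P_\mu(z)-z\rangle=\gamma\sum_l\mu_lb_l(z)+O(\gamma^2).$$
On $\partial\Omega$, define the continuous weights $\mu_l(z)=[b_l(z)]_+/\sum_h[b_h(z)]_+$. Then $\sum_l\mu_l(z)b_l(z)$ has a positive minimum. So there is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, the boundary map
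$$z\mapsto z-P_{\mu(z)}(z),\qquad z\in\partial\Omega,\tag{13}$$
takes values in the half-plane $\langle a,\cdot\rangle<0$. Its degree on $\Omega$ is zero.

Fix such a $\gamma$, and suppose that the observer converges on every member of the simplex. Then $P_\mu(z)$ is defined and continuous for all $(\mu,z)$. The origin is the only fixed point of each $P_\mu$ and of its iterates. Deform $\mu(z)$ linearly to a constant vector $\mu^0$. Since $0\notin\partial\Omega$, the map (13) does not vanish during the deformation. Hence $P:=P_{\mu^0}$ has index $0$ at the origin.

Let $D$ be the closed unit disc. All orbits of $P$ tend to zero. So, for each compact set $S$, there is an integer $m(S)$ such that every $z\in S$ has $P^m(z)\in\operatorname{int}D$ for some $1\le m\le m(S)$. It follows that the compact set
$$K=\bigcup_{0\le m\le m(D)}P^m(D)$$
contains all forward iterates of $D$.

Take a circle $S$, centred at $0$, with $K$ inside it, and a prime $p\ge m(S)$. Then $P^p(S)\subset K$, so $|P^p(z)|<|z|$ on $S$. Thus $P^p$ has index $1$ at the origin, which contradicts the mod $p$ theorem. ∎

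**Proposition 2.** The correction $g$ fails at low gain under either of the following conditions:

**C1.** $\kappa>\kappa_2$.

**C2.** $\kappa>1/2$ and $g$ is isotropic.

**Proof.** Suppose that $g$ does not fail at low gain.

*Step 1: there is no correction inside the locus.* Let $|u|<\kappa$ and let $\hat x$ be inside $\Gamma(u)$. Let $\Omega$ be the inside of the curve $\hat x-\Gamma(u)$, so that $0\in\Omega$. Every $z\in\partial\Omega$ satisfies $X(\vartheta,u)+z=\hat x$ for some $\vartheta$. If $g(\hat x,u)\ne0$, Lemma 3 applies with $a=g(\hat x,u)$, contrary to our supposition. Using continuity, we conclude that
$$g(\hat x,u)=0\quad\text{for }\hat x\text{ inside or on }\Gamma(u).\tag{14}$$

*Step 2: a cycle in the dimple.* Choose $k\in(1/2,\kappa)$, with $k>\kappa_2$ under C1, and put $\chi=\chi(k)$. Consider the cycle $\theta=2\pi t$, $u=-ke^{j\theta}$. Along it, $x=(1-k)e^{j\theta}$ and $\Gamma(u)=x+e^{j\theta}\Delta$. The error equation is
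$$\dot z=\gamma\,G(2\pi t,z),\qquad G(\theta,z):=g\big((1-k)e^{j\theta}+z,\,-ke^{j\theta}\big).\tag{15}$$
A single cycle is a simplex. So there is a gain for which all solutions of (15) tend to zero, and we fix that gain.

Choose $\phi_0\in(\pi-2\chi,\pi)$. Under C1 we have $\chi>\pi/4$, and we take $\phi_0=\pi/2$. By G2, the compact arc
$$C=\{\ell e^{j\phi}:\ \phi_0/2\le\phi\le2\pi-\phi_0/2\}$$
lies inside $\Delta$. Put $\eta=\operatorname{dist}(C,\Delta)$. Since $0\in\Delta$, we have $0<\eta\le\ell$.

Call $(\theta,z)$ *active* if $|z|<\eta$ and $G(\theta,z)\ne0$. Two facts follow.

(a) Every $z$ with $0<|z|<\eta$ belongs to an active pair, since otherwise it is an equilibrium of (15).

(b) Every active pair has $\langle e^{j\theta},z\rangle>0$, by (14) and the second set in G2.

*Step 3: distant orientations force opposite corrections.* Let $(\theta_1,z_1)$ and $(\theta_2,z_2)$ be active, with corrections $G_1$ and $G_2$. Suppose the angle between $e^{j\theta_1}$ and $e^{j\theta_2}$ is at least $\phi_0$. We claim that $G_2$ is a negative multiple of $G_1$.

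For $h=1,2$, put $u_h=-ke^{j\theta_h}$ and $\hat x_h=(1-k)e^{j\theta_h}+z_h$. The errors compatible with $(\hat x_h,u_h)$ form the Jordan curve
$$E_h:=\hat x_h-\Gamma(u_h)=z_h-e^{j\theta_h}\Delta .$$
By (14), $0\notin E_h$. Since $|z_h|<\eta$, the arc $C+e^{-j\theta_h}z_h$ lies inside $\Delta$. Equivalently, $-e^{j\theta_h}C$ lies inside $E_h$.

The two arcs $-e^{j\theta_h}C$ cover the circle $|z|=\ell$, because the open arcs they omit have half-width $\phi_0/2$ and are disjoint.

Let $\Omega$ be the component of $\mathbb C\setminus(E_1\cup E_2)$ containing $0$. If $\Omega$ were unbounded, it would lie outside both curves and would also meet that circle, which is impossible. So $\Omega$ is bounded, and $\partial\Omega\subset E_1\cup E_2$.

If the claim is false, then $a=G_1/|G_1|+G_2/|G_2|$ has positive scalar product with both $G_1$ and $G_2$. Every $z\in E_h$ satisfies $X(\vartheta,u_h)+z=\hat x_h$ for some $\vartheta$. So (12) holds on $\partial\Omega$, and Lemma 3 gives a contradiction.

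*Step 4: conclusion under C2.* Take an active pair $(\theta,z)$. By isotropy, $(\theta+\phi_0,e^{j\phi_0}z)$ is active, with correction $e^{j\phi_0}G(\theta,z)$. Since $0<\phi_0<\pi$, this contradicts Step 3.

*Step 5: conclusion under C1.* Let $\Lambda$ be the real line spanned by the correction of one active pair. Let $N_1$ be the set of vectors $e^{j\theta}$ that come from active pairs with correction in $\Lambda$. Let $N_2$ be the corresponding set for the remaining active pairs. By Step 3 with $\phi_0=\pi/2$,
$$\langle\nu,\nu'\rangle>0\qquad\text{for all }\nu\in N_1,\ \nu'\in N_2.\tag{16}$$

By (a) and (b), $N_1\cup N_2$ meets every open half-plane whose boundary passes through the origin. Its nonnegative combinations therefore fill $\mathbb C$. Writing the negative of an element of $N_1$ as such a combination gives
$$y_1+y_2=0,$$
where $y_h$ is a nonnegative combination of elements of $N_h$, and the coefficients in $y_1$ are not all zero.

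By (16), $|y_1|^2=-\langle y_1,y_2\rangle\le0$, so $y_1=0$. But (16) also gives $\langle y_1,\nu'\rangle>0$ for every $\nu'\in N_2$. Hence $N_2$ is empty, and $G(\theta,z)\in\Lambda$ whenever $|z|<\eta$.

Every solution of (15) eventually stays in $|z|<\eta$. From then on its component normal to $\Lambda$ is constant, and therefore zero. If $P$ is the period map of (15), this means that
$$\mathbb C=\bigcup_{m\ge0}(P^m)^{-1}(\Lambda).$$
Each flow map $P^m$ is continuous and open, so each of these sets is closed with empty interior. This contradicts Baire's theorem. ∎

### 4.3 The exact limits

**Proposition 3.** Let $\kappa\in(0,1]$.

(i) A static observer (3) that converges on every motion of $\mathcal M_\kappa$ exists if and only if
$$\kappa\le\frac{2}{1+\sqrt{6\sqrt3-9}}.$$

(ii) An isotropic one exists if and only if $\kappa\le1/2$.

In both cases, when an observer exists, one correction is GES on each of these motions for every $\gamma>0$.

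**Proof.** Necessity follows from Proposition 2 and the rescaling of time noted in Section 4.2. Sufficiency in (i) is Proposition 1 with $n=2$.

Sufficiency in (ii) is the convexity argument of [3], which we include for completeness. Let $\Pi_u$ be the Euclidean projection onto the convex hull of $\Gamma(u)$. The correction $g=\Pi_u(\hat x)-\hat x$ is continuous, isotropic and globally Lipschitz in $\hat x$. Since $x$ belongs to the hull,
$$\tfrac{d}{dt}|\tilde x|^2\le-2\gamma|g|^2 .$$
By G1 with $\chi=0$, we also have $|g|\ge\langle e^{j\beta},\tilde x\rangle$.

Put $J=\int_t^{t+T}|g|^2$. On $[t,t+T]$ the error moves by at most $\gamma\sqrt{TJ}$. Apply Lemma 2 with $\epsilon=\pi/3$ and $\nu$ the direction of $\tilde x(t)$. At some instant of the resulting interval, $|g|\le\sqrt{J/\tau}$. Therefore
$$\tfrac12|\tilde x(t)|\le\sqrt{J/\tau}+\gamma\sqrt{TJ}.$$
So $|\tilde x|^2$ loses a fixed fraction of its value in each window of length $T$. ∎

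In geometric terms, a static observer exists as long as a right angle fits into the dimple of the flux locus. An isotropic one needs a straight angle.

**Remark.** Property (14) was derived without C1 or C2. It therefore holds, for any $\kappa>0$, for every static observer that converges on all of $\mathcal M_\kappa$. So the switching introduced in [3] is unavoidable, and $g$ cannot be real analytic in $\hat x$. Moreover, a $C^1$ correction has zero derivative on the locus. Then $|\dot{\tilde x}|=o(|\tilde x|)$ along cycles, and convergence cannot be exponential.

**Caveat.** The failing cycles may have very nonuniform speed, and for a fixed large gain they may be fast. The proof also uses currents with $L_0i_d<0$, where $i_d=\langle i,e^{j\theta}\rangle$. The assumptions of [1] admit these currents, but for $L_d<L_q$ they strengthen the flux and are not a usual operating regime. Proposition 3 does not exclude static observers designed for a smaller class of motions.

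## 5 The Excitation Condition and the Position Error

The regressor of [1] is
$$\Phi=2H_\alpha\big[\lambda-\tfrac12(L_d+L_q)i\big],$$
where $H_\alpha$ is the filter $\alpha s/(s+\alpha)$. We check that the counterexamples fall within the hypotheses of [1] and that they affect the position estimate.

**Proposition 4.**

(i) Every cycle, at any time scale, satisfies Assumptions 1–3 of [1]. That is, $|L_0i|<\psi_m$, the electrical signals are bounded, $|x|$ is bounded away from zero, and $\Phi$ is PE for every $\alpha>0$.

(ii) Let $g$ vanish on the flux locus and be globally Lipschitz in $\hat x$, uniformly in $u$. For small $\gamma$, along any cycle, $\arg\hat x-\theta\to0$ modulo $2\pi$ implies $\tilde x\to0$. For such corrections, the failure in Proposition 2 is thus also a failure of the position estimate.

**Proof.** (i) Only the PE property needs an argument. By (2), the input of the filter is
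$$\psi_m\big(x-\tfrac u2\big)=\psi_me^{j\theta}\big(1+\tfrac12\bar ue^{j\theta}\big).$$
This periodic signal winds around the origin, so its projection on any direction is nonconstant. The filter annihilates no nonconstant periodic signal. Hence the periodic steady state of $\Phi$ has a positive definite Gram matrix over one period. The transient is square integrable, so $\Phi$ is PE.

(ii) If $L$ is the Lipschitz constant, then $|\dot{\tilde x}|\le\gamma L|\tilde x|$. Take $\gamma$ with $e^{\gamma L}\le5/4$. Then $|\tilde x(t)-\tilde x(m)|\le|\tilde x(m)|/4$ on each period $[m,m+1]$. At some instant of that period, $e^{j\theta}$ is orthogonal to $\tilde x(m)$. Since $|x|\le2$, at that instant
$$|\sin(\arg\hat x-\theta)|\ge\frac{3|\tilde x(m)|}{8+5|\tilde x(m)|}.$$
The claim follows. ∎

Assumption 2 cannot simply be replaced by PE of $\Phi$. By (2), $X(\theta+\pi,u)=X(\theta,u)-2e^{j\theta}$. So the standstill positions $\theta$ and $\theta+\pi$ produce the same voltage for every current, which is the familiar ambiguity of the magnet polarity. By [1, Proposition 2], $\Phi$ can be PE at standstill. PE alone therefore cannot guarantee global convergence of any observer, and the global claims of [1,5] need a stronger hypothesis. None of our proofs relies on those claims.

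## 6 Concluding Remarks and Future Research

For persistently rotating motions, the structure (3) covers all but the last 8.3% of the saliency range considered in [1]. It does so with two states, any positive gain and no overshoot in the maximum norm. The price is a nonsmooth, anisotropic correction, whose evaluation requires four scalar minimizations. In the remaining range no static correction works for all such motions, while (8) with enough states handles any $\kappa<1$. We have not tested (8) in simulation or on a drive.

The following questions remain open.

- Does the limit $\kappa_2$ persist if the correction may also depend on the voltage?
- What is the limit when the speed is constant, or confined to a known interval?
- Is there a three-state observer for every $\kappa<1$? We have shown that $\kappa_3$ is attainable, not that it is optimal.
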